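\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Fh}{\widehat{\mathbf{F}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Mo}{\mathbf{M}_\circ}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
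\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}

\title{Arbitrary dynamics in a Hebbian/anti-Hebbian network\\ with nearly equal, synapse-specific learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-organizing network cannot be expected to match the learning rates of its synapses exactly. Lipshutz and Lipshutz showed that the continuum limit of a Hebbian/anti-Hebbian network for principal subspace learning is globally stable when all synapses learn at the same rate. Here we show that an arbitrarily small synapse-specific mismatch makes this family of networks dynamically universal. Fix any sufficiently small $h>0$, give the recurrent synapses rate $1$, and give each feedforward synapse rate $1-h$, $1$ or $1+h$. Such networks approximate in $C^1$ the time-one map of any smooth flow that points into a ball, up to nearly neutral and strongly contracting directions, on a trapping region with nonempty interior. The network size, the input covariance and the assignment of rates depend on the flow, the accuracy and $h$. In particular, there can be any finite number of chaotic trapping regions, with any number of expanding directions, while the principal subspace remains locally attracting. The emulated state can be read from the similarity matrix that the network computes.
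\end{abstract}

\section{Introduction}

A local learning rule is carried out separately at each synapse, and no two synapses are identical. It therefore matters whether a network that computes reliably with identical synapses continues to do so with slightly different ones.

Oja \cite{oja} showed that a Hebbian neuron can extract the top principal component of its inputs. Pehlevan et al.\ \cite{phc,psc} derived a multi-neuron counterpart, with Hebbian feedforward synapses and anti-Hebbian recurrent synapses, and determined when its principal subspace equilibria are linearly stable. Centorrino et al.\ \cite{cbr} studied its global convergence with separated timescales. Recently, Lipshutz and Lipshutz \cite{ll} showed that when all learning rates are equal, the synaptic weights converge to the principal subspace from almost every initialization, for every positive definite input covariance with a spectral gap. They point out that equal rates may be unrealistic, and conjecture that the recurrent rate may be increased freely.

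Less is known about the behavior of such networks when convergence fails. Slow recurrent learning can destabilize the equilibria \cite{psc}, and in earlier Hebbian/anti-Hebbian models Leen \cite{leen} found additional equilibria and limit cycles that coexist with the desired solution. These results leave open the possibility that nearly equal rates still force simple dynamics.

The purpose of this work is to rule out that possibility. We show that with three feedforward learning rates, arbitrarily close to the recurrent rate, the synaptic dynamics of a suitable network with suitable inputs emulate any prescribed flow into a ball. The neurons remain linear, the inputs are stationary, and the equilibrium points are the same as for equal rates. Thus no tolerance on the individual rates guarantees global stability for all networks and inputs, or even excludes chaos on an open set of initializations.

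Universality theorems of this kind originate with Smale's work on competing species \cite{smale}. They are also known for parabolic equations \cite{polacik} and for learning in matrix games \cite{afp}. We borrow the use of monomials as auxiliary variables from \cite{brenig,afp}, and the use of symmetry breaking to create slow motion along a group orbit from equivariant dynamics \cite{lr}. The work here lies in finding an attracting group orbit in the network and showing that the learning rates give enough control over the motion along it.

\section{Network model with synapse-specific learning rates}

The network has $k$ neurons, $n>k$ inputs, feedforward weights $\W$ and recurrent weights $-\M$. Its state lies in $\calD:=\R^{k\times n}\times\mathcal S_{++}^k$, where $\mathcal S_{++}^k$ denotes the positive definite matrices. The response to an input $\mathbf x_t$ is $\mathbf y_t=\F_t\mathbf x_t$, where the rows of $\F:=\M^{-1}\W$ are the neural filters. We take the recurrent learning rate as the unit and give each feedforward synapse its own relative rate. Collecting these in a $k\times n$ matrix $\bR$ with positive entries, and writing $\circ$ for the entrywise product, the updates are
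\begin{equation}\label{eq:online}
\W_{t+1}=\W_t+\eta_t\,\bR\circ(\mathbf y_t\mathbf x_t^\top-\W_t),\qquad
\M_{t+1}=\M_t+\eta_t(\mathbf y_t\mathbf y_t^\top-\M_t).
\end{equation}
For centered inputs with covariance $\A$, the associated ordinary differential equation (ODE) is
\begin{equation}\label{eq:ode}
\dot\W=\bR\circ(\F\A-\W),\qquad \dot\M=\F\A\F^\top-\M.
\end{equation}
Solutions exist for all $t\ge0$, because $\M(t)\succeq e^{-t}\M(0)$ and the first equation is linear in $\W$ given $\M$. If every entry of $\bR$ equals $2\tau$, then \eqref{eq:ode} is the ODE of \cite{psc,ll} with time rescaled by $\tau$. The theorem of \cite{ll} concerns the case that every entry equals $1$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\A$, and suppose $\lambda_k>\lambda_{k+1}$. The set $\calE$ of equilibrium points does not depend on $\bR$. Those whose filters span the principal subspace form a single orbit $\calE_0$ of the action $(\W,\M)\mapsto(\Q\W,\Q\M\Q^\top)$ of the orthogonal group $O(k)$. This orbit has dimension $k(k-1)/2$, and the filters on it are orthonormal \cite[Lemma 1]{ll}. We say that $\calE_0$ is \emph{locally attracting} if, at each of its points, all eigenvalues of the Jacobian other than $k(k-1)/2$ zeros have negative real part.

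\section{Universality of the synaptic dynamics}

Two maps are $\delta$-close in $C^1$ if their values, and their derivatives in operator norm, differ by at most $\delta$. Our main result is as follows.

\begin{theorem}\label{thm:main}
There is a finite set $\calX\subset(1,\infty)$ with the following property. Let $\kappa,\kappa_1,\kappa_2$ be distinct positive numbers with $\kappa\in(1,\infty)\setminus\calX$. Let $X$ be a smooth vector field on $\R^d$ that points strictly inward on the boundary of a closed ball $B$, let $\varphi$ be its time-one map, and let $\delta>0$. Then there are $k<n$, a covariance $\A\in\mathcal S^n_{++}$ with $\lambda_k>\lambda_{k+1}$, rates $\bR\in\{\kappa,\kappa_1,\kappa_2\}^{k\times n}$ and $T>0$ such that the ODE \eqref{eq:ode} and its time-$T$ map $\Phi$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item The set $\calE_0$ is locally attracting.
\item $\Phi$ maps a compact set $\calK\subset\calD$ into its nonempty interior. There are smooth coordinates $(x,\theta,e)$ that identify $\calK$ with $B\times\Theta\times D$, in which $\Phi$ is $\delta$-close in $C^1$ to
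\begin{equation}\label{eq:target}
(x,\theta,e)\mapsto(\varphi(x),\theta,0).
\end{equation}
Here $\Theta$ is a compact Euclidean submanifold without boundary and $D$ is a product of two closed unit balls.
\item There is an affine map $r:\R^{n\times n}\to\R^d$ such that $\|r(\F^\top\F)-x\|\le\delta$ on $\Phi(\calK)$. Moreover, $\|\F\mathbf v_k\|\le\delta$ on $\Phi(\calK)$, where $\mathbf v_k$ is a unit eigenvector of $\A$ for $\lambda_k$.
\end{enumerate}
\end{theorem}

Since $\calX$ is finite, the theorem applies to $(\kappa,\kappa_1,\kappa_2)=(1+h,1,1-h)$ for all sufficiently small $h>0$. The matrix $\F^\top\F$ determines the inner products between outputs. Part (iii) therefore says that the emulated dynamics are visible in the network's computation, and that the network largely discards the $k$th principal component.

\begin{corollary}\label{cor:chaos}
Let $\kappa,\kappa_1,\kappa_2$ be as in Theorem \ref{thm:main} and let $\ell\ge1$. There are $\A$, $\bR$ and $T$ as in the theorem such that $\calE_0$ is locally attracting and $\Phi$ maps each of $\ell$ disjoint compact sets into its nonempty interior. These sets contain no equilibrium points. Every solution that starts in one of them has an $\ell$-dimensional space of infinitesimal perturbations that grow exponentially.
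\end{corollary}

The proof occupies the next two sections and the appendices. In section \ref{sec:local}, we find an attracting manifold of periodic solutions on which two neural directions share one input direction. In section \ref{sec:drift}, we show that synapses with different rates produce a slow drift along this manifold. The share of the oscillation carried by each neuron steers the oscillating input direction, and that direction in turn makes each share grow or decay. The key point is that these two couplings can be set independently. In section \ref{sec:emulate}, we use the first coupling to compute monomials of the shares and the second to feed back an arbitrary polynomial. Section \ref{sec:proof} combines these steps.

\section{Local stability of equilibrium points and rotating waves}\label{sec:local}

Fix $\kappa>1$ and set
\[
\omega:=\sqrt{\frac{\kappa-1}{2}},\qquad m:=\frac{\kappa}{\kappa+1},\qquad \lambda_\ast:=2m-1=\frac{\omega^2}{1+\omega^2}.
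\]
Since $\lambda_\ast+\lambda_\ast^{-1}<2+\omega^{-2}=\kappa/\omega^2$, we can fix $\lambda$ such that
\begin{equation}\label{eq:lambda}
0<\lambda<\lambda_\ast,\qquad \lambda+\lambda^{-1}<\kappa/\omega^2.
\end{equation}

\subsection{Choice of inputs}

Let $p\ge2$ and $k=p+1$. The network observes $p$ uncorrelated sources of unit variance through $p$ strong inputs and a nonempty finite collection of weak inputs, indexed by $\nu$. One last input is uncorrelated with these and has variance $\lambda$. Precisely, given vectors $\mathbf p_\nu\in\R^p$ and a small $\varepsilon>0$, form $\bP$ by appending the rows $\sqrt\varepsilon\,\mathbf p_\nu^\top$ to the matrix $(\I_p-\varepsilon\sum_\nu\mathbf p_\nu\mathbf p_\nu^\top)^{1/2}$. Then $\bP^\top\bP=\I_p$, and we put
\[
\A_\varepsilon:=\diag(\bP\bP^\top,\lambda).
\]
Its nonzero eigenvalues are $1$, with multiplicity $p$, and $\lambda$. We make it positive definite at the end of the proof. The synapse from weak input $\nu$ to neuron $j$ has rate $R_{j\nu}$, and all other feedforward synapses have rate $\kappa$.

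Write $\W=(\widetilde\W,\mathbf w_0)$, where $\mathbf w_0$ is the last column, and define
\[
\bU:=\widetilde\W\bP,\qquad V_{j\nu}:=W_{j\nu}/\sqrt\varepsilon,\qquad \Fh:=\M^{-1}\bU.
\]
The map $\W\mapsto(\bU,\mathbf w_0,V)$ is a linear isomorphism. With a subscript $j$ denoting a row, \eqref{eq:ode} becomes
\begin{align}
\dot\bU_j&=\kappa(\Fh_j-\bU_j)+\varepsilon\,\Xi_j,\qquad \Xi_j:=\sum_\nu(R_{j\nu}-\kappa)(\Fh_j\mathbf p_\nu-V_{j\nu})\mathbf p_\nu^\top,\label{eq:U}\\
\dot{\mathbf w}_0&=\kappa(\lambda\M^{-1}\mathbf w_0-\mathbf w_0),\label{eq:w0}\\
\dot\M&=\Fh\Fh^\top+\lambda\M^{-1}\mathbf w_0\mathbf w_0^\top\M^{-1}-\M,\label{eq:M}\\
\dot V_{j\nu}&=R_{j\nu}(\Fh_j\mathbf p_\nu-V_{j\nu}).\label{eq:V}
\end{align}
These equations remain smooth at $\varepsilon=0$, where \eqref{eq:U}--\eqref{eq:M} form a closed system that we call the \emph{base system}. It commutes with the action $(\bU,\mathbf w_0,\M)\mapsto(\Q\bU\bO^\top,\Q\mathbf w_0,\Q\M\Q^\top)$ of $O(k)\times O(p)$.

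The next lemma is a perturbation of the stability criterion in \cite[Theorem 1]{psc}. It is proved in appendix \ref{apdx:eq}.

\begin{lemma}\label{lem:eq}
Fix the $\mathbf p_\nu$ and $R_{j\nu}$. For all sufficiently small $\varepsilon>0$, and then all sufficiently small $\mu>0$, the set $\calE_0$ is locally attracting for $\A=\A_\varepsilon+\mu\I_n$.
\end{lemma}

\subsection{An attracting manifold of rotating waves}

Define $\Delta:=2m/\sqrt{1+4\omega^2}$, $m_1:=m+\Delta/2$ and $m_2:=m-\Delta/2$, so that
\begin{equation}\label{eq:ids}
m_1m_2=\omega^2\Delta^2,\qquad m_1^2+m_2^2=\kappa\Delta^2.
\end{equation}
Let $\Mo:=\diag(m_1,m_2)$, $f:=(\sqrt{m_1},\sqrt{m_2})^\top$ and $w:=\Mo f$. We identify $\R^2$ with $\CC$ and write $\J$ for the matrix of multiplication by $i$. Then
\begin{equation}\label{eq:wave}
\omega(\J\Mo-\Mo\J)=ff^\top-\Mo,\qquad \omega\J w=\kappa(f-w).
\end{equation}
Indeed, the first identity says $\omega\Delta=\sqrt{m_1m_2}$. Given this, the second says $-m_2^2=\kappa\Delta(1-m_1)$ and $m_1^2=\kappa\Delta(1-m_2)$. The difference of these two equations is in \eqref{eq:ids}, and their sum reduces to $m=\kappa(1-m)$.

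Define the block diagonal matrices $\bU_\ast:=\diag(w,\I_{p-1})\in\R^{k\times p}$ and $\M_\ast:=\diag(\Mo,\I_{p-1})$, and the compact manifold
\[
\calW:=\{(\Q\bU_\ast\bO^\top,\mathbf 0,\Q\M_\ast\Q^\top):\Q\in O(k),\ \bO\in O(p)\}.
\]
By \eqref{eq:wave}, the base system acts on $\calW$ by $\Q\mapsto\Q\diag(e^{\omega t\J},\I_{p-1})$. Every point of $\calW$ is therefore periodic with period $T_0:=2\pi/\omega$. We call the last $p-1$ columns of $\Q$ and of $\bO$ \emph{static}. The following lemma is proved in appendix \ref{apdx:wave}.

\begin{lemma}\label{lem:wave}
At every point of $\calW$, the derivative of the time-$T_0$ map of the base system has eigenvalue $1$ with algebraic multiplicity $\dim\calW$. Its other eigenvalues lie in the open unit disc.
\end{lemma}

Near a compact manifold of fixed points with this spectral property, the iterates of a smooth map converge to a smooth retraction onto the manifold \cite{fenichel,falconer}. We denote this retraction by $\Pi$. It commutes with the group action and is unchanged by precomposition with the time-$T_0$ map. Its derivative at a point of $\calW$ is the spectral projection for the eigenvalue $1$.

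Let $v$ be the first column of $\bO$, which is the oscillating source direction. On $\calW$,
\begin{equation}\label{eq:sim}
\Fh^\top\Fh=\I_p+\lambda_\ast vv^\top.
\end{equation}
We work on the part $\calW_+$ where the first entry $v_0$ of $v$ can be taken positive, and fix a smooth choice $\bO=\bO(v)$ on this hemisphere. Then $(\Q,v)$ are coordinates on $\calW_+$. Indeed, \eqref{eq:sim} determines $v$, and $(\bU,\M)$ then determines $\Q$ because $w$ and $\Mo w$ span $\R^2$. The complex amplitudes of the neurons are
\[
Z_j:=Q_{j1}+iQ_{j2},\qquad\text{so that}\qquad \sum_j|Z_j|^2=2,\quad\sum_jZ_j^2=0.
\]

\section{Analysis of the slow dynamics}

\subsection{Drift along the manifold of waves}\label{sec:drift}

On the wave that starts at $(\Q,v)$, the nonconstant part of $\Fh_j(t)$ is $\re(\bar Z_je^{i\omega t}f)v^\top$, and $f=(1+i\omega/\kappa)w$ by \eqref{eq:wave}. Substituting the periodic solution of \eqref{eq:V} into $\Xi_j$ gives
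\begin{equation}\label{eq:forcing}
\Xi_j(t)=\re\big(\bar Z_je^{i\omega t}w\,v^\top\Gam_j\big),
\end{equation}
where $w$ is regarded as a complex scalar and
\begin{equation}\label{eq:Gamma}
\Gam_j=\sum_\nu\psi(R_{j\nu})\mathbf p_\nu\mathbf p_\nu^\top,\qquad \psi(R):=(R-\kappa)\frac{i\omega(1+i\omega/\kappa)}{R+i\omega}.
\end{equation}

For any complex symmetric $p\times p$ matrices $\Gam_1,\dots,\Gam_k$, define the \emph{drift} $Y$ at $(\Q,v)$ as follows. Linearize the base system along the wave, add the forcing \eqref{eq:forcing} to the equation for $\bU$, solve from zero until time $T_0$, and apply $T_0^{-1}D\Pi$. Thus $Y$ is the vector field $D\Pi\,\Xi$ averaged over the periodic flow on $\calW$. In particular, it commutes with that flow. It is computed in appendix \ref{apdx:drift}.

\begin{lemma}\label{lem:drift}
There are $c_1,c_2,c_3\in\CC$, depending only on $\kappa$, such that the drift satisfies
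\begin{align}
\dot v&=(\I_p-vv^\top)\sum_j|Z_j|^2\re(c_1\Gam_j)\,v,\label{eq:v}\\
\dot Z_j&=c_2\Big(\bar\gamma_jZ_j-\sum_{j'}\re(Z_j\bar Z_{j'})\bar\gamma_{j'}Z_{j'}\Big)+iZ_j\re\Big(c_3\sum_{j'}|Z_{j'}|^2\gamma_{j'}\Big),\label{eq:Z}
\end{align}
where $\gamma_j:=v^\top\Gam_jv$. The whole vector $Y$ is a linear function of $(\dot Z,\dot v)$, with coefficients that are smooth on $\calW_+$ and independent of the $\Gam_j$. It is a multiple of the base vector field when $\dot v=0$ and $\dot Z\in i\R Z$. Finally, the set $\calX:=\{\kappa>1:c_1c_2\in\R\}$ is finite.
\end{lemma}

The matrices in \eqref{eq:Gamma} are restricted by positivity, but this restriction is harmless.

\begin{lemma}\label{lem:rates}
Let $\kappa,\kappa_1,\kappa_2$ be distinct and positive, and let $\Gam_1,\dots,\Gam_k$ be complex symmetric. There are vectors $\mathbf p_\nu$ and rates $R_{j\nu}\in\{\kappa,\kappa_1,\kappa_2\}$ whose drift has the same time-one map, and the same trajectories of $v$, as the drift defined by the $\Gam_j$.
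\end{lemma}

\begin{proof}
Put $\psi_a:=\psi(\kappa_a)$ for $a=1,2$. The ratio $\psi_1/\psi_2$ is a nonzero real multiple of $(\kappa_2+i\omega)/(\kappa_1+i\omega)$, so it is not real. Hence $\Gam_j=\psi_1\bC_{j1}+\psi_2\bC_{j2}$ with $\bC_{ja}$ real and symmetric. For large $s$, all the matrices $\bC_{ja}+s\I_p$ are positive definite. For each column $\mathbf p_\nu$ of each $(\bC_{ja}+s\I_p)^{1/2}$, introduce a weak input whose synapse onto neuron $j$ has rate $\kappa_a$ and whose other synapses have rate $\kappa$. Since $\psi(\kappa)=0$, formula \eqref{eq:Gamma} produces the matrices $\Gam_j+s(\psi_1+\psi_2)\I_p$.

By Lemma \ref{lem:drift}, the added term contributes $\dot v=0$ and $\dot Z=2is\re(c_3(\psi_1+\psi_2))Z$. This is a constant multiple of the base vector field, so it commutes with the rest of the drift. Choose a large $s$ with $s\re(c_3(\psi_1+\psi_2))\in\pi\mathbb Z$. The time-one map of the added term is then the identity.
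\end{proof}

\subsection{Emulating a prescribed flow}\label{sec:emulate}

We use the following standard form of averaging twice. A proof is included in appendix \ref{apdx:avg}.

\begin{lemma}\label{lem:avg}
Let $\mathcal P$ be a Euclidean submanifold and $D_0$ a closed Euclidean unit ball. Consider maps
\[
\Psi_\varepsilon(q,e)=\big(q+\varepsilon a_\varepsilon(q,e),\,b_\varepsilon(q,e)\big),\qquad q\in\mathcal P,\ e\in D_0,
\]
whose first component lies in $\mathcal P$, with $a$ and $b$ smooth in $(q,e,\varepsilon)$. Let $\phi_t$ be the flow of $a_0(\cdot,0)$, assumed to exist for $0\le t\le1$ from a compact set $\mathcal P_0$. Suppose that $b_0(q,0)=0$ and $\|\partial_eb_0(q,e)\|\le\vartheta<1$ for all $q$ in a neighborhood of these trajectories and all $e\in D_0$. Then, as $N\to\infty$, the $N$th iterate of $\Psi_{1/N}$ converges in $C^1$ on $\mathcal P_0\times D_0$ to $(q,e)\mapsto(\phi_1(q),0)$.
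\end{lemma}

\begin{lemma}\label{lem:emulate}
Suppose $\kappa\notin\calX$, and let $X$, $B$ and $\delta$ be as in Theorem \ref{thm:main}. There are $p$, complex symmetric matrices $\Gam_j$, and coordinates $(x,\theta,e)$ on an open subset of $\calW_+$ containing a set $B\times\Theta\times D_1$, with $\Theta$ as in the theorem and $D_1$ a closed unit ball, such that the following holds. Drift trajectories from this set remain in $\calW_+$ for unit time, and their time-one map is $\delta$-close in $C^1$ to \eqref{eq:target}. On its image, $x$ is within $\delta$ of an affine function of $\Fh^\top\Fh$.
\end{lemma}

\begin{proof}
\emph{Polynomial approximation.} Translate $B$ into the open positive orthant. Approximating each $X_j/x_j$ by a polynomial in $C^1$ near $B$ changes $\varphi$ arbitrarily little in $C^1$. We may therefore assume
\[
X_j(x)=x_j\sum_\alpha g_{j\alpha}x^\alpha,\qquad j=1,\dots,d,
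\]
where $\alpha$ ranges over the multi-indices of degree at most some positive integer. Let $p$ be their number, so $k=p+1\ge d+2$. Index the basis vectors $\mathbf e_\alpha$ of $\R^p$ by these multi-indices, beginning with $\alpha=0$. For each $\alpha\ne0$, choose $j(\alpha)$ and $\alpha^-$ such that $x^\alpha=x_{j(\alpha)}x^{\alpha^-}$.

\emph{Choice of couplings.} Choose $\chi_1,\chi_2\in\CC$ and $\beta\in\R$ with
\[
\re(c_1\chi_1)=1,\qquad \re(c_1\chi_2)=0,\qquad c_2\bar\chi_2=\tfrac12+i\beta.
\]
This is possible because $c_1c_2\notin\R$: take for $\chi_2$ a suitable real multiple of $i\bar c_1$. Let $N$ be a positive integer and let $\rho>0$. Define
\[
\bH:=-N(\I_p-\mathbf e_0\mathbf e_0^\top),\qquad
\bH_j:=N\sum_{\alpha\neq0:\,j(\alpha)=j}\big(\mathbf e_\alpha\mathbf e_{\alpha^-}^\top+\mathbf e_{\alpha^-}\mathbf e_\alpha^\top\big),
\]
so that $\bH_j=\mathbf 0$ for $j>d$. For $j\le d$, let $\bG_j$ be the real symmetric matrix with
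\[
v^\top\bG_jv=v_0\sum_\alpha g_{j\alpha}\rho^{-|\alpha|}v_\alpha.
\]
Put $\bG_j:=-N\I_p$ for $d<j\le k-2$, and $\bG_{k-1}=\bG_k:=\mathbf 0$. Finally, set
\[
\Gam_j:=\chi_1\big(\tfrac12\bH+\bH_j\big)+\chi_2\bG_j.
\]
The matrices $\bG_j$, which can be very large, drop out of \eqref{eq:v} exactly:
\begin{equation}\label{eq:vS}
\dot v=(\I_p-vv^\top)\bS v,\qquad \bS:=\bH+\sum_{j\le d}|Z_j|^2\bH_j.
\end{equation}

\emph{Coordinates.} We consider waves carried mostly by the last two neurons. The map $\Q\mapsto(Z_1,\dots,Z_{k-2})$ is a proper submersion over a neighborhood of $0$, with fiber $O(2)\times O(k-2)$. Fix a smooth local trivialization, independent of $\rho$. Rescale by
\[
Z_j=\sqrt\rho\,\zeta_j\quad(j\le k-2),\qquad v_\alpha/v_0=\rho^{|\alpha|}y_\alpha,
\]
so that $y_0=1$. For $j\le d$, let $x_j:=|\zeta_j|^2$. Let $\theta$ consist of the $d$ angles $\arg\zeta_j-\beta\log x_j$ together with the fiber coordinate. It ranges over $\Theta:=(S^1)^d\times O(2)\times O(k-2)$.

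\emph{The limit $\rho\to0$.} Fix $N$. The following estimates hold in $C^1$ on compact sets of the rescaled coordinates. We have $v_0^2=1+O(\rho^2)$, $(\bS v)_0/v_0=O(\rho^2)$, and
\[
(\bS v)_\alpha/v_0=N\rho^{|\alpha|}\big(x_{j(\alpha)}y_{\alpha^-}-y_\alpha+O(\rho^2)\big),\qquad\alpha\ne0.
\]
By \eqref{eq:vS}, the derivative of $v_\alpha/v_0$ is $(\bS v)_\alpha/v_0-v_\alpha(\bS v)_0/v_0^2$, which determines $\dot y_\alpha$. Next, $v^\top\bH v=O(\rho^2)$ and $v^\top\bH_jv=O(\rho)$. Hence, up to errors $O(\rho)$, the number $\gamma_j$ equals $\chi_2\sum_\alpha g_{j\alpha}y_\alpha$ for $j\le d$, equals $-N\chi_2$ for $d<j\le k-2$, and vanishes for the last two neurons. It follows that $\sum_j|\gamma_j||Z_j|^2=O(\rho)$, so \eqref{eq:Z} gives $\dot\zeta_j=c_2\bar\gamma_j\zeta_j+O(\rho)$. Moreover $(\dot Z,\dot v)=O(\sqrt\rho)$, so by Lemma \ref{lem:drift} the fiber coordinate has velocity $O(\sqrt\rho)$. The drift therefore converges in $C^1$ to
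\begin{equation}\label{eq:limit}
\begin{aligned}
\dot x_j&=x_j\sum_\alpha g_{j\alpha}y_\alpha\quad(j\le d),&\qquad \dot y_\alpha&=N(x_{j(\alpha)}y_{\alpha^-}-y_\alpha)\quad(\alpha\ne0),\\
\dot\theta&=0,&\dot\zeta_j&=-N(\tfrac12+i\beta)\zeta_j\quad(d<j\le k-2).
\end{aligned}
\end{equation}

\emph{The limit $N\to\infty$.} Let $e$ consist of the $\zeta_j$ with $d<j\le k-2$ and the numbers $e_\alpha:=\varrho^{|\alpha|}(y_\alpha-x^\alpha)$ with $\alpha\ne0$, where $\varrho>0$ is a constant. Let $\Psi_{1/N}$ be the time-$1/N$ map of \eqref{eq:limit}. In the time variable $Nt$, the equations are smooth in $1/N$. At $1/N=0$, they freeze $(x,\theta)$ and give
\[
e_\alpha'=\varrho\,x_{j(\alpha)}e_{\alpha^-}-e_\alpha,\qquad \zeta_j'=-(\tfrac12+i\beta)\zeta_j,
\]
with $e_0=0$. For small $\varrho$, this is a Euclidean contraction, uniformly for $x$ near $B$. At $e=0$, the slow vector field is $(X(x),0)$. By Lemma \ref{lem:avg}, the time-one map of \eqref{eq:limit} converges in $C^1$ to \eqref{eq:target} on $B\times\Theta\times D_1$.

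Now choose $N$ large and then $\rho$ small. For the last claim, let $\alpha$ be the multi-index of the monomial $x_j$. By \eqref{eq:sim},
\[
\frac{(\Fh^\top\Fh)_{0\alpha}}{\lambda_\ast\rho}=v_0^2y_\alpha=v_0^2(x_j+e_\alpha/\varrho),
\]
which is arbitrarily close to $x_j$ on the image of the time-one map.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Decrease $\delta$ so that it is less than $1$ and less than the distance from $\varphi(B)$ to $\partial B$. Apply Lemma \ref{lem:emulate} with accuracy $\delta/2$, and choose the weak inputs and their rates by Lemma \ref{lem:rates}. These choices are now fixed, and we let $\varepsilon\to0$ in \eqref{eq:U}--\eqref{eq:V}.

We first construct coordinates for Lemma \ref{lem:avg}. Put $q:=\Pi(\bU,\mathbf w_0,\M)\in\calW_+$. Choose coordinates $e'$ on the fiber of $\Pi$ over $(\bU_\ast,\mathbf 0,\M_\ast)$, centered at that point, and transport them by $(\Q,\bO(v))$. The time-$T_0$ map of the base system fixes $q$ and acts on $e'$ by a map independent of $q$. By Lemma \ref{lem:wave}, after a linear change of $e'$ the derivative of this map has norm less than one on the closed unit ball.

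At $\varepsilon=0$, one period multiplies $V_{j\nu}$ by $e^{-R_{j\nu}T_0}$ and adds a smooth function of $(q,e')$. Let $V_\ast(q)$ be the fixed value when $e'=0$, and put $e'':=c(V-V_\ast(q))$. For small $c>0$, the off-diagonal block of the derivative in $(e',e'')$ is small. The period map is then a contraction in $(e',e'')$ on the closed unit ball $D_2$, uniformly for $q$ in any prescribed compact set.

For $\varepsilon>0$, one period changes $q$ by $\varepsilon T_0$ times a smooth function. At $\varepsilon=0$ and $(e',e'')=0$, that function is $Y(q)$, by the definition of the drift. Take $\varepsilon=1/(N'T_0)$ and $T=N'T_0$, with $N'$ an integer. By Lemma \ref{lem:avg}, as $N'\to\infty$ the time-$T$ map converges in $C^1$ on
\[
\calK:=B\times\Theta\times D_1\times D_2
\]
to the map that applies the time-one map of $Y$ to $q$ and sends $(e',e'')$ to $0$.

Fix a large $N'$, and then put $\A:=\A_\varepsilon+\mu\I_n$ with $\mu>0$ small. This matrix is positive definite, and $\lambda_k=\lambda+\mu>\mu=\lambda_{k+1}$. Lemma \ref{lem:eq} gives (i). The time-$T$ map on $\calK$ depends continuously on $\A$ in $C^1$, so it is $\delta$-close to \eqref{eq:target}. By our choice of $\delta$, it maps $\calK$ into its interior, which proves (ii).

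Finally, on $\Phi(\calK)$ the point $(\bU,\mathbf w_0,\M)$ is as close to $\calW$ as we wish. Since $\Fh^\top\Fh$ is a linear function of $\F^\top\F$, the last claim of Lemma \ref{lem:emulate} provides $r$. The eigenvector $\mathbf v_k$ is the last coordinate vector, and $\F\mathbf v_k=\M^{-1}\mathbf w_0$ vanishes on $\calW$. This proves (iii). \qed

\subsection{Proof of Corollary \ref{cor:chaos}}

Take the suspension flow, with return time one, of a hyperbolic toral automorphism with $\ell$ expanding directions. Embed $\ell$ disjoint copies in the interior of a ball $B\subset\R^d$. Extend the vector field to tubular neighborhoods by lifting it with a metric connection on the normal bundle and subtracting the radial field. Then extend it to $\R^d$ so that it points inward on $\partial B$.

Along each copy there is an invariant splitting $\R^d=E^u\oplus E^c$, where $E^u$ has dimension $\ell$ and is expanded exponentially. On $E^c$, the derivative of the forward flow is bounded by a constant $C\ge1$. Multiply the vector field by a large non-integer constant to obtain $X$. Then $D\varphi$ expands $E^u$ by a factor of at least $4C$, and $\varphi$ has no fixed point on the copy.

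Extend the splitting continuously to a thin closed tubular neighborhood $\Omega$, which $\varphi$ maps into its interior. On $\Omega$, there is still no fixed point, the two bounds hold up to small errors, and the off-diagonal blocks of $D\varphi$ are small. Apply Theorem \ref{thm:main} with $\delta$ small, depending only on $X$ and the sets $\Omega$. Then $\Phi$ maps $\Omega\times\Theta\times D$ into its interior and has no fixed point there. Moreover, $D\Phi$ preserves the cone of tangent vectors with
\[
\|\xi^c\|+\|\xi^\theta\|+\|\xi^e\|\le\|\xi^u\|,
\]
and at least doubles $\|\xi^u\|$ on this cone. The cone contains $E^u$, which completes the proof. \qed

\section{From the ODE to the online algorithm}

The usual stochastic approximation estimate \cite{kushner} shows that small sampling noise is unlikely to remove the network from $\calK$. Interpolate the iterates of \eqref{eq:online} linearly, assigning duration $\eta_t$ to step $t$.

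\begin{corollary}
Take a network from Theorem \ref{thm:main} with $\delta<\frac12$, initialized in $\calK$. Suppose the inputs are i.i.d.\ and centered, with covariance $\A$ and finite fourth moments. Suppose the step sizes are positive and deterministic, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2$ is sufficiently small. Then, with probability at least $1-\delta$, the following holds for every integer $s\ge1$: the state at time $sT$ is in $\calK$, and
\[
\|x(sT)-\varphi(x((s-1)T))\|\le2\delta,\qquad\|\F(sT)\mathbf v_k\|\le2\delta.
\]
On this event, the algorithm does not converge to $\calE_0$.
\end{corollary}

\begin{proof}
Let $\calK'\subset\calD$ be a compact neighborhood of the ODE trajectories of duration $T$ that start in $\calK$, and let $\varsigma:=\sum_t\eta_t^2$. Each update is an Euler step for \eqref{eq:ode} plus a martingale difference. The martingale, stopped on leaving $\calK'$, has second moment $O(\varsigma)$. By Doob's inequality, its norm never exceeds $\varsigma^{1/4}$ with probability $1-O(\sqrt\varsigma)$.

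On this event, consider an interval of length $T$ that begins in $\calK$. By Gronwall's inequality, the path stays within $O(\varsigma^{1/4})$ of the ODE solution with the same starting point. For small $\varsigma$, it therefore stays in $\calK'$ and ends in $\calK$. Induction and Theorem \ref{thm:main} give the two bounds. The last claim follows because $\|\F\mathbf v_k\|=1$ on $\calE_0$.
\end{proof}

\section{Feedforward rates that do not exceed the recurrent rate}

For contrast, we record why one of the rates in Theorem \ref{thm:main} must exceed $1$. The argument is an elementary instance of the method of Brayton and Moser \cite{bm}, in which a quadratic form in the velocity is added to the minimax objective; see also Seung \cite{seung}.

\begin{proposition}\label{prop:slow}
Suppose $\A\in\mathcal S^n_{++}$ and all entries of $\bR$ lie in $(0,1]$. Then every solution of \eqref{eq:ode} that stays in a compact subset of $\calD$ converges to the set $\calE$.
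\end{proposition}

\begin{proof}
Let $E:=\tr(\W\W^\top-\M^{-1}\W\A\W^\top-\frac12\M^2)$, so that $\dot\W=-\frac12\bR\circ\nabla_\W E$ and $\dot\M=\nabla_\M E$. Put $K:=\frac12\|\dot\M\|^2-\sum_{j,l}\dot W_{jl}^2/R_{jl}$, with Frobenius norms. Then $\dot E=2K$. Also, $\dot K$ is the Hessian of $E$ evaluated on the velocity, which is $2\|\dot\W\|^2-\|\dot\M\|^2-2\tr(\M\dot\F\A\dot\F^\top)$. Hence
\[
\frac{d}{dt}(E+K)=-2\sum_{j,l}(R_{jl}^{-1}-1)\dot W_{jl}^2-2\tr(\M\dot\F\A\dot\F^\top)\le0.
\]
By LaSalle's invariance principle, $\F$ is constant along each orbit in the limit set. On such an orbit, \eqref{eq:ode} is a stable linear equation with constant input. Its only solution that is bounded on all of $\R$ is constant.
\end{proof}

Suppose, then, that each feedforward rate may be chosen freely from an interval of positive length in $(0,\infty)$. If the interval lies in $(0,1]$, solutions confined to a compact subset of $\calD$ approach equilibrium points. Otherwise, the interval contains three rates to which Theorem \ref{thm:main} applies.

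\section{Discussion}

We showed that the equal learning rates studied in \cite{ll} lie on the boundary of dynamical universality when rates may vary between synapses. A Lyapunov function that decreases strictly along all nonconstant solutions cannot exist for the networks in Corollary \ref{cor:chaos}, although their equilibrium points are unchanged and the principal subspace is locally attracting. For an implementation with imprecise synapses, this argues for making the recurrent rate at least as large as the fastest feedforward rate.

The construction is a worst-case one. The covariance depends on the rates and has $\lambda_k/\lambda_1$ at most about $(\kappa-1)/(\kappa+1)$, so our results do not address a fixed covariance as the mismatch tends to zero. The trapping region may be thin, the time $T$ long, and the variations of $\F^\top\F$ small. We have not estimated how often a standard random initialization reaches $\calK$. Finally, the proof uses three rates in order to control two couplings independently. We do not know whether two feedforward rates suffice, or whether chaotic attractors occur when all feedforward synapses share one rate $2\tau>1$.

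\appendix

\section{Linear stability calculations}

\subsection{Proof of Lemma \ref{lem:eq}}\label{apdx:eq}

In the coordinates \eqref{eq:U}--\eqref{eq:V}, the set $\calE_0$ does not depend on $\varepsilon$. At $\varepsilon=0$, the variables $V$ contribute the eigenvalues $-R_{j\nu}$. By symmetry, it remains to linearize the base system at the point where $(\bU,\mathbf w_0)=\M=\diag(\I_p,\lambda)$.

Corresponding diagonal entries $a$ of $(\bU,\mathbf w_0)$ and $c$ of $\M$ have perturbations satisfying $\dot a=-\kappa c$ and $\dot c=2a-3c$. The characteristic polynomial is $\sigma^2+3\sigma+2\kappa$. For two indices with variance ratio $\varkappa$, the two off-diagonal feedforward entries $a,b$ and the recurrent entry $c$ satisfy
\[
\dot a=\kappa\big(\varkappa(a-c)-a\big),\qquad \dot b=\kappa\big(\varkappa^{-1}(b-c)-b\big),\qquad \dot c=\varkappa(a-c)+\varkappa^{-1}(b-c)-c.
\]
The characteristic polynomial is
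\[
\sigma\big(\sigma^2+(q+1)\sigma+\kappa q\big),\qquad q:=2\kappa-2\omega^2(\varkappa+\varkappa^{-1}).
\]
Here $q=2$ when $\varkappa=1$, and $q>0$ by \eqref{eq:lambda} when $\varkappa=\lambda$. Thus there are exactly $k(k-1)/2$ zero eigenvalues, and the rest have negative real part.

When we increase $\varepsilon$ and then $\mu$, the set $\calE_0$ remains a compact manifold of equilibrium points of this dimension and varies continuously. The zero eigenvalues persist, and the others remain in the open left half-plane for small parameter values. \qed

\subsection{Proof of Lemma \ref{lem:wave}}\label{apdx:wave}

By symmetry, we work at $(\bU_\ast,\mathbf 0,\M_\ast)$. In a frame that rotates the first two neurons at angular velocity $\omega$, this point is an equilibrium. If $\mathcal L$ is the Jacobian in that frame, the derivative of the period map is $e^{T_0\mathcal L}$. Using $\delta\Fh=\M^{-1}(\delta\bU-\delta\M\,\Fh)$, we see that $\mathcal L$ splits into four kinds of blocks.

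\paragraph{The rotating plane.} This block contains the perturbations of $w$ and $\Mo$. For a general state of these variables, let $\mu_1>\mu_2$ be the eigenvalues of the recurrent block, let $f_1,f_2$ be the coordinates of the filter in its eigenbasis, and put $q_a:=f_a^2$. The eigenbasis turns at angular velocity $f_1f_2/(\mu_1-\mu_2)$. Writing the base system in that basis gives, for $\{a,b\}=\{1,2\}$,
\[
\dot\mu_a=q_a-\mu_a,\qquad \frac{\mu_a\dot q_a}{2q_a}=\kappa(1-\mu_a)+\mu_a-q_a+\frac{\mu_bq_b}{\mu_a-\mu_b}.
\]
The angle of the eigenbasis contributes one zero eigenvalue, tangent to $\calW$. Linearize the other four equations at $\mu_a=q_a=m_a$. A mode $e^{\sigma t}$ has $\delta q_a=(1+\sigma)\delta\mu_a$. With $g:=\kappa+\sigma(\sigma+3)/2$, it satisfies
\[
\Big(g+\frac{m_2^2}{\Delta^2}\Big)\delta\mu_1=\frac{m_2}{\Delta}\Big(1+\sigma+\frac{m_1}{\Delta}\Big)\delta\mu_2,\qquad
\Big(g+\frac{m_1^2}{\Delta^2}\Big)\delta\mu_2=-\frac{m_1}{\Delta}\Big(1+\sigma-\frac{m_2}{\Delta}\Big)\delta\mu_1.
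\]
By \eqref{eq:ids}, the determinant is
\[
g^2+\kappa g+\omega^2(\sigma+1)(\sigma+2)=g^2+(2\kappa-1)g-(\kappa-1)^2.
\]
This quadratic is negative at $g=0$ and positive at $g=\kappa$, so both roots are real and less than $\kappa$. Then $\sigma^2+3\sigma+2(\kappa-g)=0$ implies $\re\sigma<0$.

\paragraph{The plane and one static direction.} There are $p-1$ identical blocks of this kind, with perturbations
\[
\delta\bU=\begin{pmatrix}0&a\\ b&0\end{pmatrix},\qquad \delta\M=\begin{pmatrix}0&c\\ c^\top&0\end{pmatrix},\qquad a,c\in\R^2,\ b\in\R.
\]
For use in appendix \ref{apdx:drift}, we include forcing terms $\xi_a,\xi_b$. The equations are
\begin{align*}
\dot a&=-\omega\J a+\kappa\big(\Mo^{-1}(a-c)-a\big)+\xi_a,\\
\dot b&=-\kappa f^\top c+\xi_b,\\
\dot c&=-\omega\J c+\Mo^{-1}(a-c)+(b-f^\top c)f-c.
\end{align*}
The tangent vectors to $\calW$ in this block are spanned by the \emph{neural rotations} $(a,-w^\top a,(\I-\Mo)a)$, on which the eigenvalues are $\pm i\omega$, and the \emph{source rotation} $(w,-1,0)$, with eigenvalue $0$.

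Put $u:=a-\Mo^{-1}(a-c)$ and $\tilde b:=b+w^\top a$. These vanish exactly on the invariant plane of neural rotations, so their equations do not involve $a$. We can thus compute those equations at $a=0$, where $c=\Mo u$. The result is
\begin{align}
\dot a&=-\omega\J a-\kappa u+\xi_a,\label{eq:a}\\
\Mo\dot u&=-\omega\J\Mo u+2\omega^2u-(\kappa+1)\Mo u+(\tilde b-w^\top u)f+(\Mo-\I)\xi_a,\label{eq:u}\\
\dot{\tilde b}&=-2\kappa w^\top u+\xi_b+w^\top\xi_a.\label{eq:b}
\end{align}
Let $\bT:=(\sigma+\kappa+1)\I+\omega\J-2\omega^2\Mo^{-1}$. In the variables $(\Mo u,\tilde b)$, the characteristic polynomial of \eqref{eq:u}--\eqref{eq:b} is
\[
\det\begin{pmatrix}\bT+ff^\top&-f\\ 2\kappa f^\top&\sigma\end{pmatrix}=\sigma\det\bT+(\sigma+2\kappa)f^\top\adj(\bT)f.
\]
Using \eqref{eq:ids}, $\kappa+1=\kappa/m$ and $4/\Delta^2=(2\kappa-1)/m^2$, we find
\[
f^\top\adj(\bT)f=2m\sigma,\qquad\det\bT=\sigma^2+\sigma/m-\omega^2(m^{-2}-1).
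\]
The characteristic polynomial is therefore
\begin{equation}\label{eq:char}
\sigma\big[\sigma^2+(2m+m^{-1})\sigma+4\kappa m-\omega^2(m^{-2}-1)\big].
\end{equation}
Since $\omega^2(m^{-2}-1)=(\kappa-1)(2\kappa+1)/(2\kappa^2)<1<4\kappa m$, the two nonzero roots have negative real part.

\paragraph{The static directions.} Here $\delta\dot\bU=-\kappa\,\delta\M$ and $\delta\dot\M=\delta\bU+\delta\bU^\top-3\,\delta\M$. The antisymmetric part of $\delta\bU$ is constant and tangent to $\calW$. The remaining eigenvalues solve $\sigma^2+3\sigma+2\kappa=0$.

\paragraph{The last input.} The static components of $\mathbf w_0$ have eigenvalue $\kappa(\lambda-1)<0$. The other two components have matrix $\kappa(\lambda\Mo^{-1}-\I)-\omega\J$. Its determinant is a quadratic in $\lambda$ with positive leading coefficient, whose roots sum to $2m$. One root is $1$ by \eqref{eq:wave}, so the other is $\lambda_\ast$, and the determinant is positive for $\lambda<\lambda_\ast$. Its trace is $2\kappa(\lambda m/(m_1m_2)-1)$, which is negative because $m_1m_2/m=2\kappa\lambda_\ast/(2\kappa-1)>\lambda$.

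In every block, the eigenvalues tangent to $\calW$ lie in $\{0,\pm i\omega\}$ and all others have negative real part. This proves the lemma. \qed

\section{Computing the drift}\label{apdx:drift}

In this section, we prove Lemma \ref{lem:drift}. Pull the forcing \eqref{eq:forcing} back to $\Q^\top\Xi\,\bO$ and pass to the rotating frame. Call the result $\xi(t)$. Suppose a linear functional $\Lambda$ satisfies $\Lambda\mathcal L=\sigma\Lambda$ with $\sigma\in\{0,\pm i\omega\}$. By variation of constants, its value on the drift is
\begin{equation}\label{eq:mean}
\frac1{T_0}\int_0^{T_0}e^{-\sigma t}\Lambda(\xi(t))\,dt.
\end{equation}
We apply this to each block from appendix \ref{apdx:wave}. The component of a real vector $(s_1,\dots,s_k)$ in the plane of the wave is the complex number $\sum_jZ_js_j$.

\paragraph{The static directions and the plane.} The forcing of the static block has mean zero, so it causes no drift. The forcing of the plane is
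\[
\frac12\sum_j|Z_j|^2\gamma_j\,w+\frac12\sum_jZ_j^2\bar\gamma_j\,\bar we^{-2i\omega t}.
\]
Only the first term contributes to \eqref{eq:mean}. It produces a multiple of the base vector field, with a coefficient that is real-linear in $\sum_j|Z_j|^2\gamma_j$. This gives the last term of \eqref{eq:Z}.

\paragraph{The mixed blocks.} Let $\mathbf q$ and $\mathbf o$ be corresponding static columns of $\Q$ and $\bO$. In their block, the neural rotation with parameter $a\in\CC$ changes $Z$ by $-a\mathbf q$ and fixes $v$. The source rotation changes $v$ by $\mathbf o$ and fixes $Z$. The forcing is
\[
\xi_a=\chi w+\chi'\bar we^{-2i\omega t},\qquad\xi_b=\re(\bar zwe^{i\omega t}),
\]
where $\chi'$ is constant in time and
\[
\chi:=\frac12\sum_j|Z_j|^2\,v^\top\Gam_j\mathbf o,\qquad z:=\sum_jq_j\bar\gamma_jZ_j.
\]
In the variable $\mathbf s:=(u_1,\omega u_2,\tilde b)^\top$, equations \eqref{eq:u}--\eqref{eq:b} take the form
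\begin{equation}\label{eq:s}
\dot{\mathbf s}=\bL\mathbf s+\big((1-m_1^{-1})\re\xi_a,\ \ \omega(1-m_2^{-1})\im\xi_a,\ \ \xi_b+\re(\bar w\xi_a)\big)^\top,
\end{equation}
where the real $3\times3$ matrix $\bL$ has characteristic polynomial \eqref{eq:char}.

The value $\mathbf s_0$ of $\mathbf s$ on the source rotation is a null vector of $\bL$. Let $\Lambda_0$ be a left null vector. The functional $\Lambda_0\mathbf s/\Lambda_0\mathbf s_0$ equals $1$ on the source rotation and vanishes on the neural rotations. In \eqref{eq:mean}, with $\sigma=0$, only the term $\chi w$ contributes. The coefficient of the source rotation is thus real-linear in $\chi$, and we write it as $\re(2c_1\chi)$. Summing over the blocks gives \eqref{eq:v}.

Next, let $\mathbf r:=(1,i/\omega,0)$, so that \eqref{eq:a} reads $\dot a=-i\omega a-\kappa\mathbf r\mathbf s+\xi_a$. The functional
\[
a+\kappa\,\mathbf r(\bL+i\omega\I)^{-1}\mathbf s
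\]
has eigenvalue $-i\omega$. It equals $a$ on the neural rotations, and it vanishes on the source rotation because that vector has a different eigenvalue. In \eqref{eq:mean}, only the component $\frac12z\bar we^{-i\omega t}$ of $\xi_b$ contributes. The neural rotation therefore has parameter $-c_2z$, where
\begin{equation}\label{eq:c2}
c_2:=-\tfrac12\kappa\bar w\,\mathbf r(\bL+i\omega\I)^{-1}(0,0,1)^\top.
\end{equation}
The sum of $\mathbf q\mathbf q^\top$ over the static columns has entries $\delta_{jj'}-\re(Z_j\bar Z_{j'})$, so summing over the blocks gives \eqref{eq:Z}.

We have expressed $Y$ as a combination of the base vector field, the neural rotations and the source rotations. The coefficients are $-\im(\sum_j\bar Z_j\dot Z_j)/(2\omega)$, $-\mathbf q^\top\dot Z$ and $\mathbf o^\top\dot v$, respectively. This proves the assertions about the whole vector $Y$.

\paragraph{Independence of the two couplings.} Let $\omega\to0$. Then $\kappa\to1$, $m_1\to1$, $m_2/\omega^2\to1$, and $w\to1$ as a complex number. Put $\hat s:=w^\top u=m_1^{3/2}s_1+m_2^{3/2}s_2/\omega$. The unforced equations \eqref{eq:u}--\eqref{eq:b} are
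\begin{align*}
\dot s_1&=\Big(\frac{2\omega^2}{m_1}-\kappa-1\Big)s_1+\frac{m_2}{m_1}s_2+\frac{s_3-\hat s}{\sqrt{m_1}},\\
\dot s_2&=-\frac{\omega^2m_1}{m_2}s_1+\Big(\frac{2\omega^2}{m_2}-\kappa-1\Big)s_2+\frac{\omega(s_3-\hat s)}{\sqrt{m_2}},\\
\dot s_3&=-2\kappa\hat s.
\end{align*}
Consequently,
\[
\bL\to\begin{pmatrix}-3&0&1\\-2&0&1\\-2&0&0\end{pmatrix}.
\]
The limit has eigenvalues $0,-1,-2$, right null vector $(0,1,0)^\top$ and left null vector $(-1,1,\frac12)$. We may therefore normalize so that $\Lambda_0\to(-1,1,\frac12)$.

On the source rotation, $u=w-f$, so the second entry of $\mathbf s_0$ is $\omega\sqrt{m_2}(m_2-1)\sim-\omega^2$. Because $\mathbf s_0$ is a null vector of $\bL$, it follows that $\mathbf s_0/\omega^2\to(0,-1,0)^\top$. For $\xi_a=\chi w$ and $\xi_b=0$, the forcing in \eqref{eq:s}, multiplied by $\omega$, converges to $(0,-\im\chi,0)^\top$. Thus $\omega^3\re(2c_1\chi)\to\im\chi$ for every $\chi\in\CC$; that is,
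\[
\omega^3c_1\to-i/2.
\]

Since $0$ is an eigenvalue of $\bL$ for every $\omega$, the matrix $i\omega(\bL+i\omega\I)^{-1}$ converges to the spectral projection $(0,1,0)^\top(-1,1,\frac12)$. Also, $\omega\mathbf r\to(0,i,0)$. Hence \eqref{eq:c2} gives
\[
\omega^2c_2\to-1/4.
\]

It follows that $\omega^5c_1c_2\to i/8$, so $\im(c_1c_2)$ is not identically zero. By \eqref{eq:char}, for every $\omega>0$ the eigenvalue $0$ of $\bL$ is simple and $\bL+i\omega\I$ is invertible. The formulas above therefore make $\im(c_1c_2)$ a real-analytic, semialgebraic function on $(0,\infty)$. Its zero set is discrete and semialgebraic, and hence finite. \qed

\section{Averaging}\label{apdx:avg}

In this section, we prove Lemma \ref{lem:avg}. Extend $a$ and $b$ to a Euclidean neighborhood of $\mathcal P$ using the nearest-point projection. Work in a compact neighborhood of the limiting trajectories. Let $\varepsilon=1/N$, let $(q_j,e_j)$ be the iterates for $j\le N$, and let $C$ denote constants independent of $j$, $N$ and the initial point.

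As long as $q_j$ remains in the neighborhood, $\|e_{j+1}\|\le\vartheta\|e_j\|+C\varepsilon$. For large $N$, we thus have $e_j\in D_0$ and $\|e_j\|\le Cd_j$, where $d_j:=\vartheta^j+\varepsilon$. Therefore
\[
q_{j+1}=q_j+\varepsilon a_0(q_j,0)+O(\varepsilon d_j).
\]
Since $\sum_{j<N}d_j\le C$, this is Euler's method with additional errors that sum to $O(\varepsilon)$. Gronwall's inequality gives $q_j=\phi_{j\varepsilon}(q_0)+O(\varepsilon)$. In particular, the iterates remain in the neighborhood, and the maps converge uniformly.

Now propagate a unit tangent vector $(\delta q_0,\delta e_0)$. Since $\partial_qb_0(q,0)=0$,
\begin{align*}
\|\delta e_{j+1}\|&\le(\vartheta+C\varepsilon)\|\delta e_j\|+Cd_j\|\delta q_j\|,\\
\delta q_{j+1}&=\big(\I+\varepsilon\,\partial_qa_0(q_j,0)\big)\delta q_j+O\big(\varepsilon d_j\|\delta q_j\|+\varepsilon\|\delta e_j\|\big).
\end{align*}
The sum $\|\delta q_j\|+\|\delta e_j\|$ grows by a factor of at most $1+Cd_j$ at each step, so it is bounded. The first inequality then gives $\|\delta e_j\|\le C(\vartheta_1^j+\varepsilon)$ for any fixed $\vartheta_1\in(\vartheta,1)$. The second is therefore Euler's method for the variational equation of $\phi_t$, with additional errors that sum to $O(\varepsilon)$. Hence $\delta q_N\to D\phi_1(q_0)\delta q_0$ and $\delta e_N\to0$, uniformly. \qed

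\end{document}
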